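# Learning from Noisy Data by Self-Consistency: Convergence, Instability and the Choice of Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models can be trained without clean data by alternating two steps: restore the noisy observations with the current model, then refit the model to the restorations. When the restorations are posterior samples, this is the EM algorithm, and it converges. Recent methods use the probability-flow ODE or a consistency model instead, which is cheaper and converges faster on Gaussian data. Whether they converge on general data has been unresolved, even for additive Gaussian noise and exact scores. We show that they need not. In the standard one-parameter family of diffusion samplers, and in every dimension $d\ge2$, posterior sampling is the only member for which the iteration always converges from a warm start. For the ODE, and for every sampler between it and the posterior, we construct a smooth target such that initializations arbitrarily close to it move to total variation distance almost one and stay there. No step size prevents this. The proof rests on an exact error recursion and on an asymptotic formula for the mass that a noise-then-denoise step sends to a light mode.

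## 1 Introduction

In much of scientific and medical imaging, only noisy observations of the objects of interest are available. A common way to learn a generative model of the clean objects is to iterate: restore the observations with the current model, and train the next model on the result. If the restorations are posterior samples, the scheme is nonparametric expectation–maximization (EM) (Rozet et al., 2024; Bai et al., 2024; Lu et al., 2025; Hosseintabar et al., 2025).

The posterior is only one of many kernels that carry the noisy version of a model back to the model. The probability-flow ODE (Song et al., 2021) is another, and a consistency model evaluates it in one step (Song et al., 2023). Inverse flow and inverse consistency models (Zhang and Zhou, 2025) and self-consistent stochastic interpolants (Modi et al., 2025) use such transports for restoration. They work well in experiments, the clean law is a fixed point, and on Gaussian data the ODE is provably faster than EM. It is therefore natural to ask whether the convergence of EM on general data extends to these samplers.

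The difficulty is that the sampler decides which observations count as evidence for each part of the model. EM weighs that evidence by its likelihood, so every update improves the fit. Other samplers use a displaced set of observations. We show that corrections made on this basis can overshoot and reverse the sign of another correction.

We work with Gaussian noise, exact scores, exact integration and unlimited data. A parameter $\varepsilon\ge0$ indexes the sampler, with $\varepsilon=0$ for the ODE and $\varepsilon=1$ for the posterior. Our contributions are the following.

- **A characterization of the convergent samplers.** For $d\ge2$, the iteration converges locally for every smooth compactly supported target if and only if $\varepsilon=1$.
- **Almost maximal failure.** For $\varepsilon<1$, an arbitrarily small initial error can grow to total variation distance almost one and remain there, for every step size.
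- **Explicit response formulas.** We compute how a noise-then-denoise step assigns mass to light modes and to closely spaced modes. The formulas show why $\varepsilon=1$ is special.

**Relation to existing work.** The convergence of EM for mixing distributions is classical (Csiszár and Tusnády, 1984; Vardi et al., 1985). For flow-based restoration, Zhang and Zhou (2025) and Modi et al. (2025) identify self-consistent solutions with the clean law when the channel is injective. Modi et al. also prove contraction under stability and conditioning hypotheses, and they analyze Gaussian targets. To our knowledge, neither a general convergence theorem nor a counterexample was known for the Gaussian channel.

For $\varepsilon=0$, the operator in our error recursion is the exact sampling step of Spagnoletti et al. (2026). They use its invariance property to bound the error of multistep sampling from a fixed model. We use the same property with an operator that changes with the estimate.

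## 2 Background

**Notation.** We write $\varphi_r$ for the density of $\mathcal N(0,r^2I)$ on $\mathbb R^d$, $\rho_r=\varphi_r*\rho$, and $Z$ for a standard Gaussian vector. The total mass of the variation of a signed measure is $\|\cdot\|_1$, so the total variation distance is $\frac12\|\cdot\|_1$. Targets and estimates have compact support. The constants $c,C>0$ may change from line to line.

**Diffusion samplers.** For $X\sim\rho$ independent of $Z$, let $m_r(y)=\mathbb E[X\mid X+rZ=y]$, so that $\nabla\log\rho_r(y)=(m_r(y)-y)/r^2$. The sampler with parameter $\varepsilon\ge0$ solves

$$
dX_r=-(1+\varepsilon)\,r\,\nabla\log\rho_r(X_r)\,dr+\sqrt{2\varepsilon r}\,d\overline W_r \tag{1}
$$

backwards from $r=\sigma$ to $r=0$. If $X_\sigma\sim\rho_\sigma$, then $X_r\sim\rho_r$ for every $r$ and every $\varepsilon$ (Song et al., 2021; Huang et al., 2021). For $\varepsilon=0$, the map $X_\sigma\mapsto X_0$ is the one a consistency model learns. For $\varepsilon=1$, the output is a posterior sample.

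**The self-consistent iteration.** Let $K_\rho(x,\cdot)$ be the law of the output of (1) started from $x+\sigma Z$. The learner observes $\pi_\sigma$, where $\pi$ is the unknown target. Restoring these observations with the model $\rho$ produces the law $\pi K_\rho$. We study

$$
\rho^{(k+1)}=(1-\alpha)\rho^{(k)}+\alpha\,\pi K_{\rho^{(k)}},\qquad \alpha\in(0,1]. \tag{2}
$$

The step size $\alpha$ is the fraction of the training set refreshed in each round. A *warm start* is a probability law $\rho^{(0)}=(1+f)\pi$ with $\|f\|_\infty<1$.

## 3 Main results

### 3.1 An error recursion and two convergent cases

Every sampler satisfies $\rho K_\rho=\rho$. Substituting this in (2) gives

$$
\pi-\rho^{(k+1)}=\big(\pi-\rho^{(k)}\big)\big(I-\alpha K_{\rho^{(k)}}\big). \tag{3}
$$

The identity is exact, and using it requires no derivative of the sampler with respect to the model. For an isotropic Gaussian $\pi$ of variance $s^2$, the operator $K_\pi$ has eigenvalues $(1+\sigma^2/s^2)^{-n(1+\varepsilon)/2}$, $n\ge0$, on the Hermite polynomials. These are positive and are largest at $\varepsilon=0$, which explains the advantage of the ODE on such targets.

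The first result below is the classical guarantee for EM. The second shows that positivity of the spectrum persists for discrete targets on the line.

**Proposition 3.1 (Posterior sampling).** *Let $\varepsilon=1$ and $\mathrm{KL}(\pi\|\rho^{(0)})<\infty$. Then*

$$
\alpha\sum_{k\ge0}\mathrm{KL}\big(\pi_\sigma\,\|\,\rho^{(k)}_\sigma\big)\le \mathrm{KL}\big(\pi\,\|\,\rho^{(0)}\big),
$$

*and $\rho^{(k)}\to\pi$ weakly.*

**Proposition 3.2 (The ODE on the line).** *Let $d=1$ and $\varepsilon=0$, and let $\pi$ have finite support. Then $\rho^{(k)}\to\pi$ geometrically from every warm start with $\|f\|_\infty$ sufficiently small.*

Both proofs are in Appendix B.

### 3.2 Instability of every other sampler

**Theorem 3.3 (Permanent loss of a mode).** *Let $d\ge2$, $\sigma>0$, $\varepsilon\in[0,\infty)\setminus\{1\}$ and $\eta\in(0,\frac12]$. There exist a target $\pi$ with a $C^\infty$ density supported on four disjoint closed balls, one such ball $B$ with $\pi(B)>0$, and $f_0\in(0,1)$ with the following property.*

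*Take any $\alpha\in(0,1]$ and any warm start with $0<\|f\|_\infty\le f_0$. Set $\bar f=\rho^{(0)}(B)/\pi(B)-1$.*

*(a) If $\bar f\le-\eta^2\|f\|_\infty$, then*

$$
\rho^{(k)}(B)\le\eta\,\pi(B)\qquad\text{for all sufficiently large }k.
$$

*(b) If $\varepsilon<1$, then $\pi(B)=1-\eta$. In (a), the total variation error is therefore eventually at least $1-2\eta$.*

*(c) If $\varepsilon<1$ and $\bar f\ge\eta^2\|f\|_\infty$, then $\rho^{(k)}(B)\ge(1+\eta/2)\pi(B)$ for all sufficiently large $k$.*

*The same statements hold for a target with four atoms.*

The proof is in Appendix B. The iterates remain supported on the four balls, so in (a) and (c) no subsequence converges weakly to $\pi$. Part (a) covers $\rho^{(0)}\propto(1-t\mathbf 1_B)\pi$ for every small $t>0$. For $\varepsilon<1$, failure occurs for every small perturbation that does not nearly preserve the mass of $B$. Proposition 3.2 shows that the atomic example for the ODE requires $d\ge2$.

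Combining the theorem with Proposition 3.1 gives the characterization.

**Corollary 3.4 (Only EM always converges).** *Fix $d\ge2$, $\sigma>0$ and $\alpha\in(0,1]$. The following are equivalent.*

1. *$\varepsilon=1$.*
2. *For every target, (2) converges weakly to $\pi$ whenever $\mathrm{KL}(\pi\|\rho^{(0)})<\infty$.*
3. *For every target with a smooth density, (2) converges weakly to $\pi$ from all warm starts with $\|f\|_\infty$ sufficiently small.*

Filling the gaps in the support does not restore a convergence rate that depends only on the quality of the warm start.

**Corollary 3.5 (Convex support).** *Take $\pi$ and $\rho^{(0)}$ as in Theorem 3.3(a), with the conclusion holding from $k_0$ on. Let $U$ be uniform on a ball containing their support. For every $n\ge k_0$ and all sufficiently small $t>0$, the iteration with target $(1-t)\pi+tU$ and initialization $(1-t)\rho^{(0)}+tU$ gives $B$ mass at most $2\eta\,\pi(B)$ at steps $k_0,\dots,n$.*

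**Remark 3.6 (Comparison with Modi et al., 2025).** Their contraction theorems are conditional, and Theorem 3.3 does not contradict them. It shows that injectivity of the channel, smoothness of the target and exact training do not suffice for contraction. For $\varepsilon\ne1$, the update can increase the error in $W_2$, total variation or KL, however warm the start. Thus the Gaussian analysis does not extend to general targets, even locally.

### 3.3 Response of the sampler to light modes and close modes

By scaling, we may choose the noise level in the construction. We use the following regime.

**Assumption 1.** *The nonzero points $a_1,\dots,a_n$ are fixed, and no two lie on the same ray from the origin. For a parameter $\theta\to\infty$, set*

$$
w=e^{-\theta^2/2},\qquad \sigma=\theta^{(1-\varepsilon)/(1+\varepsilon)}.
$$

*The law $\rho$ gives mass $w_i\le2w$ to $a_i$, and its remaining mass to the ball $\{\|x\|\le w\}$.*

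Fix $R\ge\max\{1,\|a_1\|,\dots,\|a_n\|\}$. The error terms below are uniform over these laws and over $\|x\|\le R$.

**Proposition 3.7 (Light modes).** *Under Assumption 1, with $z_i=\|a_i\|^{\varepsilon-1}a_i$,*

$$
K_\rho(x,\{a_i\})-K_\rho(0,\{a_i\})=w_i\big(e^{\langle z_i,x\rangle}-1\big)+o(w)\|x\|.
$$

**Proposition 3.8 (Close modes).** *Under Assumption 1, let $\varepsilon<1$. Suppose the remaining mass is carried by $0$ and $hv$, where the unit vector $v$ and the ratio $h/w\in(0,1]$ are fixed. With $\lambda=h^\varepsilon\theta^{\varepsilon-1}$,*

$$
K_\rho(x,\{hv\})-K_\rho(0,\{hv\})=\lambda\big(g\,\langle v,x\rangle+o(1)\|x\|\big).
$$

*The coefficient $g$ does not depend on $x$ and satisfies $0\le g\le C$. If both $0$ and $hv$ have mass at least $\eta/4$, then $g\ge g_0>0$. The constants $C,g_0$ depend only on $d,\varepsilon,\eta$.*

Both proofs are in Appendix A. By (3), the mass at $a_i$ is adjusted so as to match the moment generating functions of $\rho$ and $\pi$ at $z_i$. The split between $0$ and $hv$ is adjusted according to the error in the mean along $v$. For EM, $z_i=a_i$. For the other samplers, modes at different distances are displaced by different factors, with the following consequence.

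**Lemma 3.9 (Overshoot).** *Let $\varepsilon\ne1$. There exist pairwise nonparallel $a_1,a_2,v\in\mathbb R^2$, with $\|v\|=1$, for which the $2\times2$ matrix $M_{ij}=e^{\langle z_i,a_j\rangle}-1$ satisfies the following.*

*(a) For some inner product, $\langle\xi,M\xi\rangle_*>0$ for all $\xi\ne0$.*

*(b) The solution $q$ of $(Mq)_i=\langle z_i,v\rangle$ satisfies $\chi:=\langle v,q_1a_1+q_2a_2\rangle-1>0$.*

The proof is in Appendix B. To see the mechanism, suppose the estimate has too little mass at $hv$, so its mean along $v$ is too small. The two light modes respond quickly, changing their masses in proportion to $q$. By (b), this response makes the mean along $v$ too large. The slower update of the close pair then removes still more mass from $hv$.

## 4 Conclusion

Diffusion samplers with identical marginals are not interchangeable when a model is trained on its own restorations. Within the family (1), and for $d\ge2$, posterior sampling is necessary and sufficient for a general convergence guarantee. For the ODE, the error from a warm start can become almost maximal.

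Our targets have very light modes and widely separated scales, and we have not optimized the constants. Permanent failure is proved for initializations with the same support as the target. We do not determine the long-run behavior from the noisy law $\pi_\sigma$, or whether log-concavity of the target restores convergence.

## References

- W. Bai, Y. Wang, W. Chen and H. Sun. An expectation-maximization algorithm for training clean diffusion models from corrupted observations. *NeurIPS*, 2024.
- I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1, 1984.
- U. Haussmann and E. Pardoux. Time reversal of diffusions. *Annals of Probability*, 14, 1986.
- D. Hosseintabar, F. Chen, G. Daras, A. Torralba and C. Daskalakis. DiffEM: Learning from corrupted data with diffusion models via expectation maximization. Preprint, 2025.
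- C.-W. Huang, J. H. Lim and A. Courville. A variational perspective on diffusion-based generative models and score matching. *NeurIPS*, 2021.
- H. Khalil. *Nonlinear Systems*, third edition. Prentice Hall, 2002.
- M. Li and S. Chen. Critical windows: Non-asymptotic theory for feature emergence in diffusion models. *ICML*, 2024.
- H. Lu, Q. Wu and Y. Yu. Stochastic forward–backward deconvolution: Training diffusion models with finite noisy datasets. *ICML*, 2025.
- C. Modi, J. Han, E. Vanden-Eijnden and J. Bruna. Generative modeling from black-box corruptions via self-consistent stochastic interpolants. arXiv:2512.10857, 2025.
- A. Pinkus. *Totally Positive Matrices*. Cambridge University Press, 2010.
- F. Rozet, G. Andry, F. Lanusse and G. Louppe. Learning diffusion priors from observations by expectation maximization. *NeurIPS*, 2024.
- Y. Song, P. Dhariwal, M. Chen and I. Sutskever. Consistency models. *ICML*, 2023.
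- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- A. Spagnoletti, A.-L. Haji-Ali, A. Almansa, A. Oliviero Durmus, E. Moulines and M. Pereyra. Iterating consistency models: Stability, error bounds and noise schedules. arXiv:2610.03414, 2026.
- Y. Vardi, L. Shepp and L. Kaufman. A statistical model for positron emission tomography. *JASA*, 80, 1985.
- Y. Zhang and J. Zhou. Inverse flow and consistency models. *ICML*, 2025.

## Appendix A. The sampler and its response formulas

Let $X$ solve (1) with $X_\sigma\sim\rho_\sigma$. Since $\rho$ has compact support and $r^2\nabla m_r$ is a posterior covariance, the drift is globally Lipschitz on every $[r_0,\sigma]$ with $r_0>0$. By time reversal (Haussmann and Pardoux, 1986), the process read in the direction of increasing $r$ solves

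$$
dX_r=\frac{1-\varepsilon}{r}\big(X_r-m_r(X_r)\big)\,dr+\sqrt{2\varepsilon r}\,dW_r, \tag{4}
$$

where the increments of $W$ after $r$ are independent of $(X_s)_{s\le r}$.

**Lemma A.1 (Endpoint and continuity).**

*(a) The limit $X_0=\lim_{r\downarrow0}X_r$ exists almost surely and has law $\rho$. For constants depending only on $d,\varepsilon$,*

$$
\mathbb P(\|X_r-X_0\|\ge yr)\le Ce^{-cy^2},\qquad y\ge0. \tag{5}
$$

*(b) If $\rho^n\to\rho$ weakly within a common compact set, then $K_{\rho^n}(x,\cdot)\to K_\rho(x,\cdot)$ weakly for every $x$.*

*Proof.* (a) The variable $H_r=(X_r-m_r(X_r))/r$ has the law of a conditional expectation of $Z$. By Jensen's inequality, $\mathbb Ee^{\|H_r\|^2/4}\le2^{d/2}$. The same bound holds with $\|H_r\|$ replaced by $r^{-1}\int_0^r\|H_s\|\,ds$. The noise integral in (4) over $(0,r]$ has law $\mathcal N(0,\varepsilon r^2I)$. These facts give (a).

(b) Start all samplers from the same $x+\sigma Z$ and drive them with the same noise. Their denoisers are uniformly bounded, converge pointwise, and are uniformly Lipschitz on $[r_0,\sigma]$. Grönwall's inequality gives $X^n_{r_0}\to X_{r_0}$ almost surely.

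Relative to a start from $\rho^n_\sigma$, the path law has density $\varphi_\sigma(X^n_\sigma-x)/\rho^n_\sigma(X^n_\sigma)$. By convexity, its second moment is at most $\int e^{\|x-x'\|^2/\sigma^2}\rho^n(dx')$, which is bounded in $n$. Cauchy–Schwarz and (5) give $\mathbb E\|X^n_{r_0}-X^n_0\|\le Cr_0$ uniformly in $n$, and likewise for $X$. Let $r_0\downarrow0$. ∎

The same change of measure shows that $K_\rho(x,\cdot)$ is well defined and absolutely continuous with respect to $\rho$.

For the rest of this appendix, Assumption 1 holds. Set $Y_t=X_{t/\theta}$, $\mu_t=m_{t/\theta}(Y_t)$ and $T=\theta\sigma$. Then $T^{1+\varepsilon}=\theta^2$ and

$$
dY_t=\frac{1-\varepsilon}{t}(Y_t-\mu_t)\,dt+\frac{\sqrt{2\varepsilon t}}{\theta}\,dW_t. \tag{6}
$$

Fix $\nu\in(0,1/100]$, with $10\nu<1-\varepsilon$ if $\varepsilon<1$. Put $t_1=R/\nu$, and take $\theta$ large enough that $T\ge t_1$. For $x\in\mathbb C^d$, extending $\langle\cdot,\cdot\rangle$ bilinearly, define

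$$
G_t=\exp\Big(t^{\varepsilon-1}\langle x,Y_t\rangle-\frac{t^{2\varepsilon}\langle x,x\rangle}{2\theta^2}\Big).
$$

Then $G_T=\varphi_\sigma(Y_T-x)/\varphi_\sigma(Y_T)$. For a point $a$ and the event $A=\{X_0=a\}$,

$$
k(x):=K_\rho(x,\{a\})=\mathbb E\Big[\mathbf 1_A\,G_T\,\frac{\varphi_\sigma(Y_T)}{\rho_\sigma(Y_T)}\Big]. \tag{7}
$$

This is a Gaussian convolution of a bounded function, so it extends to an entire function of $x$.

**Lemma A.2 (High noise levels).** *Uniformly over complex $\|x\|\le R$,*

$$
k(x)=\mathbb E[\mathbf 1_AG_{t_1}]+O\big(w^{1-10\nu}\,\mathbb P(A)+w^{4/3}\big).
$$

*Proof.* For $t\in[t_1,T]$, let $r=t/\theta$, $Z_t=Y_t/r$ and $\Omega_t=\{\|Z_t\|\le2\theta\}$. Since $Rt^\varepsilon/\theta\le R/r\le\nu\theta$,

$$
|G_t|\le\exp\big(\nu\theta\|Z_t\|+\nu^2\theta^2/2\big),
$$

and $\|Z_t\|$ is stochastically dominated by $\|Z\|+\nu\theta$. Hence $\mathbb E|G_t|^2\le Ce^{7\nu^2\theta^2}$ and $\mathbb P(\Omega_t^c)\le Cw^{3.9}$. Cauchy–Schwarz gives

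$$
\mathbb E\big[|G_t|;\,\Omega_t^c\big]=O(w^{3/2}). \tag{8}
$$

At $t=T$, this bound also holds with the weight $\varphi_\sigma/\rho_\sigma$ included, since that weight makes $Z_T$ standard Gaussian.

On $\Omega_t$ we have $|G_t|\le w^{-5\nu}$. There the ratio $\varphi_r(Y_t-x')/\varphi_r(Y_t)$ is at most $w^{-4\nu}$ for $x'=a_j$, and it is $1+O(w\theta^2)$ for $\|x'\|\le w$. Consequently

$$
\|\mu_t\|+\Big|\frac{\varphi_r(Y_t)}{\rho_r(Y_t)}-1\Big|=O(w^{1-4\nu})\qquad\text{on }\Omega_t. \tag{9}
$$

We may therefore remove the weight from (7) within the stated error. By (6) and Itô's formula, $G_t$ is a square-integrable martingale plus a drift $-(1-\varepsilon)t^{\varepsilon-2}\langle x,\mu_t\rangle G_t$. The event $A$ is determined before $t_1$, so

$$
\mathbb E[\mathbf 1_A(G_T-G_{t_1})]=-(1-\varepsilon)\int_{t_1}^Tt^{\varepsilon-2}\,\mathbb E[\mathbf 1_A\langle x,\mu_t\rangle G_t]\,dt.
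$$

By (8) and (9), the last expectation is $O(w^{1-9\nu}\mathbb P(A)+w^{3/2})$. The time integral contributes at most a power of $\theta$. ∎

We will prove both response formulas as uniform estimates on the complex ball of radius $R$. The factors $\|x\|$ in their statements then follow from the Schwarz lemma: a holomorphic error $F$ satisfies $|F(x)-F(0)|\le2\|x\|\sup|F|/R$.

**Proof of Proposition 3.7.** Let $A=\{X_0=a_i\}$ and $Q=w^{-1}\mathbb P(\,\cdot\cap A)$, a measure of mass at most $2$. We show that $Y$ converges in $Q$-measure to

$$
y(t)=a_i\max\{1,t/\|a_i\|\}^{1-\varepsilon}.
$$

This curve solves (6) without noise and with $\mu_t$ replaced by $\bar\mu(t)=a_i\mathbf 1\{t<\|a_i\|\}$. The switch at $t=\|a_i\|$ is an instance of the critical windows studied by Li and Chen (2024).

*Step 1: posterior weights.* Let $P_j(t)$ be the posterior probability of $a_j$ in the Gaussian channel of noise level $t/\theta$, evaluated at $Y_t$. Let $P_0(t)$ be that of the central ball. Since $Y_t\sim\rho_{t/\theta}$,

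$$
\mathbb E[P_j(t);\,Y_t\in E]=w_j\,\mathbb P(a_j+tZ/\theta\in E),\qquad j\ge1, \tag{10}
$$

with the analogous identity for $P_0$. For fixed $t$ and $E$, we obtain:

- (i) $\mathbb E[P_j(t);Y_t\in E]=o(w)$ if $j\ge1$ and $\operatorname{dist}(a_j,E)>0$.
- (ii) $\mathbb E[P_0(t);Y_t\in E]=o(w)$ if $\operatorname{dist}(0,E)>t$.
- (iii) $\mathbb E[\mathbf 1_AP_i(t)]=o(w)$ if $t>\|a_i\|$.

The first two are Gaussian tail bounds. For (iii), choose $s\in(\|a_i\|,t)$. On $\{\|Y_t\|\le s\}$, we have $P_i(t)\le4w\exp(\theta^2(s+w)^2/(2t^2))\to0$. On the complement, apply (i).

*Step 2: the initial point.* Choose $\varrho_0<\|a_i\|/2$ smaller than the distance from $a_i$ to the other $a_j$. By (5), for a sufficiently small fixed $t_0<\|a_i\|/2$,

$$
\mathbb P(\|Y_{t_0}-X_0\|>\varrho_0)=o(w).
$$

By (i) and (ii), each annulus $\{\varrho\le\|y-a_i\|\le\varrho_0\}$ with $\varrho>0$ contains $Y_{t_0}$ with probability $o(w)$. Thus $Y_{t_0}\to a_i$ in $Q$-measure.

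*Step 3: tracking the curve.* Let $\Delta(t)=\sup_{t_0\le s\le t}\|Y_s-y(s)\|$. Stop when this distance reaches $\varrho$. Grönwall's inequality gives, for $t\le t_1$,

$$
\min\{\Delta(t),\varrho\}\le C\Big(\|Y_{t_0}-a_i\|+J+\int_{t_0}^t\|\mu_s-\bar\mu(s)\|\,\mathbf 1\{\|Y_s-y(s)\|\le\varrho\}\,ds\Big). \tag{11}
$$

Here $J$ is the supremum of the norm of the noise integral on $[t_0,t_1]$. It is independent of $A$ and tends to zero in probability. The integrand is bounded by $2R$.

First take $t<\|a_i\|$ and $\varrho<\min\{\varrho_0,\|a_i\|-t\}$. Since $\|\mu_s-a_i\|\le2R(1-P_i(s))$, facts (i) and (ii) and dominated convergence show that the right side of (11) tends to zero in $Q$-measure. Hence $Y_s\to a_i$ and $\mu_s\to a_i$ for each $s\in[t_0,\|a_i\|)$.

Now take $t=t_1$, and take $\varrho$ smaller than the distance from $y([t_0,t_1])$ to the other $a_j$. This distance is positive by Assumption 1. For $s>\|a_i\|$, use $\|\mu_s\|\le w+R\sum_{j\ge1}P_j(s)$ with (i) and (iii). The integrand in (11) now tends to zero for every $s\ne\|a_i\|$. Therefore $Y_{t_1}\to y(t_1)$ in $Q$-measure.

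*Step 4: the response.* We have $t_1^{\varepsilon-1}y(t_1)=z_i$. The variable $G_{t_1}$ is bounded by a constant on $\Omega_{t_1}=\{\|Y_{t_1}\|\le2t_1\}$, and (8) controls the complement. Thus

$$
\mathbb E[\mathbf 1_AG_{t_1}]=w_ie^{\langle z_i,x\rangle}+o(w)
$$

uniformly over complex $\|x\|\le R$. Lemma A.2 and the Schwarz lemma finish the proof. ∎

**Proof of Proposition 3.8.** Let $A=\{X_0=hv\}$, and assume $\mathbb P(A)>0$, since otherwise we may take $g=0$. Let $P_*(t)$ be the posterior probability of $hv$. Fix $p>1$ with $p\varepsilon<1$.

*Step 1: the accumulated drift.* On $A$, define

$$
D=t_1^{\varepsilon-1}hv+(1-\varepsilon)\int_0^{t_1}t^{\varepsilon-2}(hv-\mu_t)\,dt,
$$

and note that $hv-\mu_t=(1-P_*(t))hv-\sum_{j\ge1}P_j(t)a_j$.

Split according to whether $\|Y_t-hv\|\le h/2$, and use (5) and the identity (10) for each of the other atoms. This gives the first bound below. The same argument with a small fixed radius gives the second:

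$$
\mathbb E[\mathbf 1_A(1-P_*(t))]\le Ce^{-ch^2\theta^2/t^2},\qquad
\mathbb E[\mathbf 1_AP_j(t)]\le\min\{2w,Ce^{-c\theta^2/t^2}\}.
$$

The variables lie in $[0,1]$, so their $L^p$ norms are at most the $p$th roots of these bounds. By Minkowski's inequality and the substitution $t=h\theta s$, the term containing $1-P_*$ contributes at most $Ch(h\theta)^{\varepsilon-1}=C\lambda$ to $\|\mathbf 1_AD\|_{L^p}$. The other terms contribute $O(h+w^{1/p})=o(\lambda)$. Therefore

$$
\|\mathbf 1_AD\|_{L^p}=O(\lambda),\qquad \mathbb E[\mathbf 1_AD]=\lambda gv+o(\lambda), \tag{12}
$$

where

$$
g=(1-\varepsilon)(h\theta)^{1-\varepsilon}\int_0^{t_1}t^{\varepsilon-2}\,\mathbb E[\mathbf 1_A(1-P_*(t))]\,dt\in[0,C].
$$

Suppose both central atoms have mass at least $\eta/4$, and let $t\in[h\theta,2h\theta]$. By (5), there is $L=L(d,\varepsilon,\eta)$ with $\mathbb P(A,\|Y_t\|\le Lh)\ge\eta/8$. On this event, the posterior odds of $hv$ against $0$ are at most $4e^L/\eta$, so $1-P_*(t)\ge\eta e^{-L}/8$. Integrating over this range of $t$ gives $g\ge g_0$.

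*Step 2: the Gaussian part.* By (6), on $A$,

$$
d\big[t^{\varepsilon-1}(Y_t-hv)\big]=(1-\varepsilon)t^{\varepsilon-2}(hv-\mu_t)\,dt+\theta^{-1}\sqrt{2\varepsilon}\,t^{\varepsilon-1/2}dW_t.
$$

Hence $t_1^{\varepsilon-1}Y_{t_1}=D+N$, where

$$
N=\lim_{s\downarrow0}\Big(s^{\varepsilon-1}(Y_s-hv)+\theta^{-1}\sqrt{2\varepsilon}\int_s^{t_1}t^{\varepsilon-1/2}dW_t\Big).
$$

As $s\downarrow0$, the events $A$ and $\{\|Y_s-hv\|\le h/2\}$ differ by a set of vanishing probability. Since $Y_s\sim\rho_{s/\theta}$, the law of $\theta(Y_s-hv)/s$ given $A$ tends to $\mathcal N(0,I)$. The stochastic integral is independent of $(A,Y_s)$. Thus, given $A$, we have $N\sim\mathcal N(0,t_1^{2\varepsilon}\theta^{-2}I)$. This includes the case $\varepsilon=0$.

*Step 3: linearization.* Write $G_{t_1}=e^{\ell_1}$ on $A$, where

$$
\ell_0=\langle x,N\rangle-\frac{t_1^{2\varepsilon}\langle x,x\rangle}{2\theta^2},\qquad \ell_1=\ell_0+\langle x,D\rangle.
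$$

Step 2 gives $\mathbb E[\mathbf 1_Ae^{\ell_0}]=\mathbb P(A)$. Moreover,

$$
\big|e^{\ell_1}-e^{\ell_0}-\langle x,D\rangle\big|\le R\|D\|\big(e^{\max\{|\ell_0|,|\ell_1|\}}-1\big).
$$

On $A$, the last factor tends to zero in every $L^{p'}$ with $p'<\infty$. For $\ell_0$ this follows from the law of $N$. For $\ell_1$ it follows from $Y_{t_1}\sim\rho_{t_1/\theta}$, because $\rho$ is supported in a fixed ball and tends to $\delta_0$. Hölder's inequality and (12) give

$$
\mathbb E[\mathbf 1_AG_{t_1}]=\mathbb P(A)+\lambda g\langle v,x\rangle+o(\lambda).
$$

The error in Lemma A.2 is also $o(\lambda)$, since $1-10\nu>\varepsilon$. Apply the Schwarz lemma. ∎

## Appendix B. Proofs of the main results

**Proof of Proposition 3.1.** Write $\rho,\rho'$ for successive iterates and $u=\pi_\sigma/\rho_\sigma$. Bayes' rule and Jensen's inequality give

$$
\log\frac{d\rho'}{d\rho}(x)=\log\big(1-\alpha+\alpha\,\mathbb Eu(x+\sigma Z)\big)\ge\alpha\,\mathbb E\log u(x+\sigma Z).
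$$

Integrating against $\pi$ yields $\mathrm{KL}(\pi\|\rho')\le\mathrm{KL}(\pi\|\rho)-\alpha\,\mathrm{KL}(\pi_\sigma\|\rho_\sigma)$. Summing proves the inequality, and hence $\rho^{(k)}_\sigma\to\pi_\sigma$. The Gaussian characteristic function has no zeros, so $\rho^{(k)}\to\pi$ weakly. ∎

**Proof of Proposition 3.2.** Let $x_1<\dots<x_n$ be the atoms. A scalar flow preserves order, so their preimages are consecutive intervals $I_1,\dots,I_n$ of positive length, up to null sets. The matrix $K_\pi$ has entries $\int_{I_i}\varphi_\sigma(y-x_j)\,dy$.

We use two standard facts (Pinkus, 2010). The Gaussian kernel has positive determinants on increasing tuples of points. A square matrix whose minors are all positive has positive real eigenvalues. The first fact shows that all minors of $K_\pi$ are positive. Since $K_\pi$ is stochastic, the second places its eigenvalues in $(0,1]$.

Thus $I-\alpha K_\pi$ is a strict contraction in some norm. By Lemma A.1(b), so is $I-\alpha K_\rho$, uniformly for $\rho$ near $\pi$ with the same support. Apply (3). ∎

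**Proof of Lemma 3.9.** Take linearly independent $b_1,b_2$ of lengths $1$ and $2$, forming an angle $\vartheta$. Set

$$
\beta_i=\|b_i\|^{\varepsilon-1},\qquad \Gamma_{ij}=\langle b_i,b_j\rangle,\qquad H_{ij}=\beta_i\Gamma_{ij}^2.
$$

Since $\varepsilon\ne1$, we have $\beta_1\ne\beta_2$. We can therefore choose $\vartheta$ so that

$$
\frac{2\sqrt{\beta_1\beta_2}}{\beta_1+\beta_2}<\cos^2\vartheta<1.
$$

The symmetric part of $H$ then has negative determinant. Choose $y$ with $y^\top Hy<0$, scaled so that $v=y_1b_1+y_2b_2$ has unit norm. Both coordinates of $y$ are nonzero because $H_{ii}>0$. Hence $v$ is parallel to neither $b_i$.

Let $a_i=\ell b_i$ and $s=\ell^{1+\varepsilon}$. As $\ell\downarrow0$,

$$
M=s\operatorname{diag}(\beta)\big(\Gamma+\tfrac s2H+O(s^2)\big).
$$

This proves (a) for small $\ell$, with $\langle\xi,\xi'\rangle_*=\sum_i\xi_i\xi'_i/\beta_i$. The equation for $q$ becomes $(\Gamma+\frac s2H+O(s^2))\,\ell q=\Gamma y$. Therefore

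$$
\chi=y^\top\Gamma(\ell q-y)=-\tfrac s2\,y^\top Hy+O(s^2)>0
$$

for small $\ell$. ∎

**Proof of Theorem 3.3.** We construct an invariant region and a function that grows on it, as in Chetaev's instability theorem (Khalil, 2002).

*Step 1: the target.* Take $a_1,a_2,v,M,q,\chi$ from Lemma 3.9 and embed the plane in $\mathbb R^d$. We will choose, in order, $\zeta$ small, $\theta$ large, $\Lambda$ large and $\delta$ small. The constants $C,c_0$ and those in $O(\cdot)$ depend only on $d,\varepsilon,\eta$. Let $w,\sigma$ be as in Assumption 1. A dilation at the end gives any prescribed noise level.

Let $B_0,B_1,B_2,B_3$ be the closed balls of radius $\delta$ around $x_0=0$, $x_1=a_1$, $x_2=a_2$ and $x_3=hv$. Set $B=B_3$ and

$$
\pi(B_1)=\pi(B_2)=w,\qquad
\pi(B_3)=\begin{cases}1-\eta,&\varepsilon<1,\\ w,&\varepsilon>1,\end{cases}
\qquad h=\frac{\zeta w}{\pi(B_3)}.
$$

Put the remaining mass on $B_0$, and use any smooth bump density in each ball. Taking $\delta=0$ gives the atomic target.

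For a law $\rho$ on these balls, define

$$
e_3=\zeta\Big(1-\frac{\rho(B_3)}{\pi(B_3)}\Big),\qquad
e_j=1-\frac{\rho(B_j)}w,\qquad
\xi_j=e_j+q_je_3\quad(j=1,2).
$$

Write $|\xi|$ for the norm from Lemma 3.9(a), and set $S=|e_3|+|\xi|$. Primes denote values after one update. Put $\tau=\alpha w$.

*Step 2: one update.* Suppose that

$$
|\xi|\le\zeta,\qquad |e_3|\le\zeta,\qquad \|\pi-\rho\|_1\le\Lambda S. \tag{13}
$$

For small $\zeta$, the law obtained by collapsing each ball to its center satisfies Assumption 1. When $\varepsilon<1$, it has $n=2$ light modes. When $\varepsilon>1$, it has $n=3$, with $a_3=\zeta v$.

In the second case, $z_3=\zeta^\varepsilon v$. Proposition 3.7 then gives the formula of Proposition 3.8 with $o(1)$ replaced by $O(\zeta)$, and with $\lambda=w\zeta^\varepsilon$ and $g=\rho(B_3)/w$.

In both cases, $0\le g\le C$ and $\omega:=h\lambda/w\le\zeta^2$ for large $\theta$. Also $g\ge g_0(d,\varepsilon,\eta)>0$ whenever

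$$
\tfrac\eta2\,\pi(B_3)\le\rho(B_3)\le\pi(B_3). \tag{14}
$$

The map $x\mapsto K_\rho(x,\cdot)$ is $\sigma^{-1}$-Lipschitz in $\|\cdot\|_1$. Thus (3) gives

$$
\rho'-\rho=\alpha\sum_{j=1}^3(\pi-\rho)(B_j)\big[K_\rho(x_j,\cdot)-K_\rho(0,\cdot)\big]+\alpha\mathcal E,
\qquad \|\mathcal E\|_1\le\frac{\delta\Lambda S}{\sigma}. \tag{15}
$$

By Lemma A.1(b) and compactness, the numbers $K_\rho(x_j,B_i)$ approach those of the collapsed law uniformly in $\rho$ as $\delta\to0$. Insert the two response formulas into (15), using

$$
(\pi-\rho)(B_j)=we_j,\quad \rho(B_j)=w(1+O(\zeta))\quad(j=1,2),\qquad (\pi-\rho)(B_3)=we_3/h.
$$

For $\theta$ large, and then $\delta$ small depending on $\zeta,\theta,\Lambda$, we obtain

$$
\begin{aligned}
e_j'-e_j&=-\tau\big[(M\xi)_j+O(\zeta S)\big],\qquad j=1,2,\\
e_3'-e_3&=\tau\omega\big[g\chi e_3-g\langle v,\xi_1a_1+\xi_2a_2\rangle+O(\zeta S)\big],\\
\|\rho'-\rho\|_1&\le C\alpha S/\zeta.
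\end{aligned} \tag{16}
$$

By Lemma 3.9(a), there is $\gamma>0$ with $|\xi-\tau M\xi|\le(1-2\gamma\tau)|\xi|$ for all small $\tau$. Since $\tau\le w$ and $\omega\le\zeta^2$, (16) implies

$$
|\xi'|\le(1-\gamma\tau)|\xi|+C\tau\zeta|e_3|. \tag{17}
$$

In particular, $|\xi'|\le\zeta$ for small $\zeta$. If $e_3\ge0$, (16) also implies

$$
e_3'-e_3\ge\tau\omega\big[(g\chi-C\zeta)e_3-C_1|\xi|\big] \tag{18}
$$

for a constant $C_1$.

*Step 3: an invariant region.* Set $\kappa=(C_1+1)\omega/\gamma=O(\zeta^2)$, and define

$$
V=e_3-\kappa|\xi|,\qquad
\mathcal U=\big\{\rho:\ V>0,\ |\xi|\le\zeta,\ \|\pi-\rho\|_1\le\Lambda V\big\}.
$$

Every $\rho\in\mathcal U$ satisfies (13), since $0<V\le e_3\le\zeta$. We show that $\rho'\in\mathcal U$.

If (14) holds, then (17) and (18) give, for small $\zeta$,

$$
V'-V\ge\tau\omega\big[(g_0\chi-C\zeta)e_3+|\xi|\big]\ge c_0\tau\omega S.
$$

Choose $\Lambda\ge C/(\zeta c_0w\omega)$. The last line of (16) then gives $\|\rho'-\rho\|_1\le\Lambda(V'-V)$, so $\rho'\in\mathcal U$.

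If (14) fails, then $e_3>(1-\eta/2)\zeta$. By (16) and $|\xi'|\le\zeta$,

$$
V'\ge(1-\eta/2)\zeta-O(\zeta^3)\ge(1-\eta)\zeta.
$$

Choose also $\Lambda\ge2/(\zeta\eta^2)$. Then $\Lambda V'\ge2\ge\|\pi-\rho'\|_1$, and again $\rho'\in\mathcal U$.

Since $S\ge V$, in both cases

$$
V'\ge\min\big\{(1+c_0\tau\omega)V,\ (1-\eta)\zeta\big\}.
$$

Every orbit starting in $\mathcal U$ therefore satisfies $e_3\ge V\ge(1-\eta)\zeta$ from some step on. Equivalently, $\rho^{(k)}(B)\le\eta\,\pi(B)$.

*Step 4: the initializations.* For a warm start as in (a), we have $e_3\ge\zeta\eta^2\|f\|_\infty$ and $|\xi|\le C\|f\|_\infty$. Since $\kappa=O(\zeta^2)$, this gives $V\ge\frac12\zeta\eta^2\|f\|_\infty$ for small $\zeta$. Hence

$$
\|\pi-\rho^{(0)}\|_1\le\|f\|_\infty\le\Lambda V.
$$

Taking $f_0\le\zeta/C$ puts $\rho^{(0)}$ in $\mathcal U$. This proves (a). Part (b) follows from $\pi(B)-\rho^{(k)}(B)\ge(1-\eta)^2$.

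For (c), replace $(e_3,\xi)$ by $(-e_3,-\xi)$, which leaves (16)–(18) unchanged in form. The bound $|e_3|\le\zeta$ is automatic, since $\pi(B)\ge\frac12$. In Step 3, replace (14) by the condition $\rho(B_0)\ge\eta/4$, which again gives $g\ge g_0$. When this condition fails, $|e_3|\ge\zeta(3\eta/4-4w)$, so $V'\ge\zeta\eta/2\ge2/\Lambda$. The same argument shows that eventually $\rho^{(k)}(B)/\pi(B)-1\ge\eta/2$. ∎

**Proof of Corollary 3.5.** By Lemma A.1(b), dominated convergence and induction on $k$, the $k$th perturbed iterate converges weakly to $\rho^{(k)}$ as $t\downarrow0$. Since $B$ is closed, the upper limit of its mass is at most $\rho^{(k)}(B)\le\eta\,\pi(B)$ for $k\ge k_0$. Apply this to the finitely many steps $k_0,\dots,n$. ∎
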